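\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\def\eps{\varepsilon}
\def\RR{\mathbb R}
\def\ZZ{\mathbb Z}
\def\TT{\mathbb T}
\def\CC{\mathbb C}
\def\OO{\mathcal O}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A critical angle for the observability of the\\ linear Zakharov--Kuznetsov equation on segments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the linear Zakharov--Kuznetsov equation on $(\RR/2\pi\ZZ)^2$, for data with zero mean in $x$. Capistrano-Filho, Komornik and Pazoto asked whether their observability theorems extend to oblique segments. We show that the extension stops at an angle of $30^\circ$ with the $x$-axis. Every steeper oblique segment, however short, observes the solutions in $L^2$ in any positive time. At $30^\circ$ at least half a derivative is lost. Below $30^\circ$, $L^2$ observability fails for every rational slope and for almost every slope, whatever the length and the time; a null set of irrational slopes remains undecided. For Diophantine slopes below $30^\circ$ we recover observability in time $2\pi$ with a finite loss of derivatives. The counterexamples come from Pell equations and from geodesic flows on arithmetic surfaces.
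\end{abstract}

\section{Introduction}
The Zakharov--Kuznetsov (ZK) equation
\[
u_t+u_x+u_{xxx}+u_{xyy}+uu_x=0
\]
is a model for ion-acoustic waves in a plasma magnetized along the $x$-axis \cite{ZK}. This paper deals with its linear part on the torus, with $\TT=\RR/2\pi\ZZ$:
\begin{equation}\label{zk}
\begin{cases}
u_t+u_x+u_{xxx}+u_{xyy}=0&\text{in }\TT\times\TT\times\RR,\\
u(0)=u_0&\text{in }\TT\times\TT.
\end{cases}
\end{equation}
The equation is anisotropic, and we ask in which directions a straight sensor can be placed if $u_0$ is to be recovered stably from its readings.

\subsection{Historical background}
Vielma Leal and Pastor \cite{VP} controlled \eqref{zk} from the union of a vertical and a horizontal strip. Capistrano-Filho, Komornik and Pazoto \cite{CKP} reached much smaller sets. They obtained observability in any time from a full vertical circle (see Remark \ref{rvert}) and, for data with zero mean in $x$, from any open set. They also showed that one horizontal circle is not enough. In \cite[Section 8]{CKP} they left open the case of oblique or moving segments, and suggested that the results of Jaming and Komornik \cite{JK} on beams and plates could probably be adapted. In one space dimension, observation on lines and curves of space-time has been studied further in \cite{WW,HJWW}.

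A related problem is the restriction of Laplace eigenfunctions of $\TT\times\TT$ to curves. Bourgain and Rudnick \cite{BR} proved two-sided $L^2$ bounds at high frequency on curved arcs. On straight segments the lower bound fails in every direction \cite[Section 1.2]{BGSZ}, and the uniform upper bound is listed as an open problem in \cite[Section 6]{ZZ}.

For \eqref{zk} the answer turns out to depend on the direction, with a threshold at $\pi/6$. This angle is familiar in the whole plane: it is the half-aperture of the cone of high-frequency group velocities, and it appears in the asymptotic stability of ZK solitons \cite{CMPS}. On the torus, however, rays that miss the sensor need not prevent observability, as the result of \cite{CKP} on small open sets shows. The obstruction that we find is arithmetic.

\subsection{Problem setting}
Let $(x_0,y_0)\in\TT\times\TT$, and let $I,J$ be bounded intervals of positive length. For $\alpha\in\RR$ we observe the solution, during the time interval $I$, on the segment
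\[
S_\alpha:\quad s\mapsto(x_0+\alpha s,\,y_0+s),\qquad s\in J.
\]
Its angle $\theta\in(0,\pi/2]$ with the $x$-axis satisfies $\cot\theta=|\alpha|$. We call it \emph{steep} if $|\alpha|<\sqrt3$ (that is, $\theta>\pi/6$), \emph{critical} if $|\alpha|=\sqrt3$, and \emph{flat} if $|\alpha|>\sqrt3$.

\medskip
\textbf{Problem $\mathcal A$:} For which $\alpha$ does the $L^2$ norm of the observation dominate the $L^2$ norm of $u_0$?

\medskip
\textbf{Problem $\mathcal B$:} When it does not, does it dominate a weaker Sobolev norm?

\medskip
\textbf{Problem $\mathcal C$:} What changes if the segment moves at constant speed?

\subsection{Notation and main results}
Put $Z=(\ZZ\setminus\{0\})\times\ZZ$. As in \cite{CKP}, $L^2_x$ is the space of functions in $L^2(\TT\times\TT)$ with zero mean in $x$. For $u_0\in L^2_x$ the solution of \eqref{zk} is
\begin{equation}\label{series}
u(x,y,t)=\sum_{p=(m,n)\in Z}c_p\,e^{i(mx+ny+\omega_pt)},\qquad \omega_p=m(m^2+n^2-1).
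\end{equation}
For $\sigma\ge0$ we set $\norm{u_0}_{-\sigma}^2=\sum|p|^{-2\sigma}|c_p|^2$, so that $\norm{\cdot}_0$ is a multiple of the $L^2$ norm. Allowing the segment to drift at a horizontal speed $V$, we write
\[
\OO(u_0)=\int_I\int_J|u(x_0+\alpha s+Vt,\,y_0+s,\,t)|^2\,ds\,dt.
\]
\emph{Unless $V$ is mentioned, $V=0$.} We study the direct and inverse inequalities
\begin{align}
\OO(u_0)&\le C_2\norm{u_0}_0^2,\tag{$D$}\\
C_1\norm{u_0}_{-\sigma}^2&\le\OO(u_0),\tag{$I_\sigma$}
\end{align}
with constants $C_1,C_2>0$. They are required for all trigonometric polynomials $u_0\in L^2_x$; when $(D)$ holds they extend to $L^2_x$ by density. Exact observability is $(I_0)$. Since \eqref{zk} has real coefficients, it makes no difference whether the data are real or complex.

The first two theorems concern Problem $\mathcal A$.

\begin{theorem}\label{t1}
If $0<|\alpha|<\sqrt3$, then $(D)$ and $(I_0)$ hold for all $I$ and $J$, with constants independent of $(x_0,y_0)$.
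\end{theorem}

Averaging over parallel segments gives back the theorem of \cite{CKP} on open sets. Our main result shows that the bound $\sqrt3$ cannot be improved, even with long segments and long times.

\begin{theorem}\label{t2}
The following statements hold for all $I$, $J$ and $(x_0,y_0)$.
\begin{enumerate}[\upshape(i)]
\item If $|\alpha|=\sqrt3$, then $(I_\sigma)$ fails for every $\sigma<1/2$.
\item If $|\alpha|>\sqrt3$ and $\alpha$ is rational, then an infinite-dimensional space of smooth solutions with data in $L^2_x$ vanishes, at all times, on the whole line containing $S_\alpha$.
\item If $|\alpha|>\sqrt3$ and $\alpha\notin E$, then $(I_0)$ fails. Here $E$ is a meagre set of irrational numbers, of Lebesgue measure zero, which does not depend on $I$, $J$ or $(x_0,y_0)$.
\end{enumerate}
\end{theorem}

For instance,
\[
u=\cos(12x+7y+2304t)-\cos(8x+15y+2304t)
\]
solves \eqref{zk} and vanishes on the line $x=2y$.

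We do not know whether $E$ is empty, but we can describe it exactly. Call two distinct points $p=(m,n)$ and $p'=(m',n')$ of $Z$ \emph{resonant} if $\omega_p=\omega_{p'}$, and put
\[
\Delta(\alpha)=\inf_{p,p'\text{ resonant}}|\alpha(m-m')+n-n'|,
\qquad E=\{\alpha:\ |\alpha|>\sqrt3,\ \Delta(\alpha)>0\}.
\]
The next theorem shows that resonant pairs are the only obstruction in time $2\pi$. It also addresses Problem $\mathcal B$.

\begin{theorem}\label{t3}
Let $|\alpha|>\sqrt3$, and let $J$ and $(x_0,y_0)$ be arbitrary.
\begin{enumerate}[\upshape(i)]
\item The inequality $(D)$ holds for every $I$.
\item If $|I|\ge2\pi$, then $(I_0)$ holds if and only if $\Delta(\alpha)>0$.
\item If $|I|\ge2\pi$ and $\inf_{k\ge1}k^\mu\dist(k\alpha,\ZZ)>0$ for some $\mu\ge1$, then $(I_\sigma)$ holds with $\sigma=27\mu$.
\end{enumerate}
\end{theorem}

Almost every $\alpha$ satisfies the condition in (iii) for all $\mu>1$. Thus, in time $2\pi$, a typical flat segment determines the data stably in a weak norm, but not in $L^2$. We have not tried to optimize the number $27$. Some Diophantine condition is needed, see Remark \ref{rbaire}.

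For Problem $\mathcal C$ we prove that a drift at rational speed does not allow a smaller angle. This includes $V=1$, which amounts to deleting the term $u_x$ from \eqref{zk}.

\begin{theorem}\label{t4}
\begin{enumerate}[\upshape(i)]
\item If $|\alpha|<\sqrt3$ and at least one of $\alpha,V$ is irrational, then $(D)$ and $(I_0)$ hold for all $I$, $J$ and $(x_0,y_0)$.
\item Let $V$ be rational. For $|\alpha|=\sqrt3$, and for almost every $\alpha$ with $|\alpha|>\sqrt3$, the inequality $(I_0)$ fails for all $I$, $J$ and $(x_0,y_0)$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rvert}
The value $\alpha=0$ has to be excluded from Theorem \ref{t1}, because $\sin(x-x_0)$ is a stationary solution vanishing on $\{x_0\}\times\TT$. For the same reason, \cite[Theorem 1.1]{CKP} should be read with the two modes $(\pm1,0)$ removed. This low-frequency obstruction is known for the KdV equation; see \cite[Proposition 1.11]{Li}.
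\end{remark}

\subsection{Structure of the article}
Section \ref{s2} contains two elementary facts on pairs of modes, and Section \ref{s3} the tools that we borrow from harmonic analysis and ergodic theory. Theorems \ref{t1}, \ref{t2} and \ref{t3} are proved in Sections \ref{s4}, \ref{s5} and \ref{s6}, respectively. Section \ref{s7} treats moving segments and the consequences for controllability. Section \ref{s8} lists what remains open.

\section{Eigenfunctions and resonances}\label{s2}
To a \emph{pair} of distinct points $p=(m,n)$, $p'=(m',n')$ of $Z$ we always attach the integers
\[
k=m-m',\quad \ell=n'-n,\quad M=m+m',\quad N=n+n',\quad Q=\omega_p-\omega_{p'}.
\]
Since $4(m^3-m'^3)=k(3M^2+k^2)$ and $4(mn^2-m'n'^2)=k(N^2+\ell^2)-2\ell MN$, we have
\begin{equation}\label{Q}
4Q=k(3M^2+N^2+k^2+\ell^2-4)-2\ell MN.
\end{equation}
The reflection $(m,n)\mapsto(m,-n)$ preserves $k$ and $Q$ and reverses $\ell$. Counterexamples for $\alpha$ therefore give counterexamples for $-\alpha$. All of them will have two modes.

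\begin{lemma}\label{ltwo}
For a pair $p,p'$ let
\[
u_0=e^{i(m(x-x_0)+n(y-y_0))}-e^{i(m'(x-x_0)+n'(y-y_0))}.
\]
Then $\norm{u_0}_{-\sigma}\ge|p|^{-\sigma}$, and for all real $s,t$,
\[
|u(x_0+\alpha s+Vt,y_0+s,t)|\le|\alpha k-\ell|\,|s|+|Q+Vk|\,|t|.
\]
In particular, if $(I_\sigma)$ holds, then there is a constant $C$ such that all pairs satisfy
\begin{equation}\label{nec}
|p|^{-\sigma}\le C\bigl(|\alpha k-\ell|+|Q+Vk|\bigr).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{series} the modulus in question equals $|e^{i((\alpha k-\ell)s+(Q+Vk)t)}-1|$. The other assertions are immediate.
\end{proof}

\section{A short review of Ingham type and ergodic theorems}\label{s3}
For $\Lambda\subset\RR^d$ let $\gamma(\Lambda)$ be the infimum of the distances between distinct points of $\Lambda$; it is infinite for a singleton. Following \cite{CKP}, we call $\Lambda$ \emph{sparse} if for each $\eps>0$ it is a finite union of sets $\Lambda_j$ with $\sum1/\gamma(\Lambda_j)<\eps$. Consider the estimates
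\begin{equation}\label{riesz}
C_1\sum_{\lambda\in\Lambda}|a_\lambda|^2\le\int_\Omega\Bigl|\sum_{\lambda\in\Lambda}a_\lambda e^{i\lambda\cdot z}\Bigr|^2dz\le C_2\sum_{\lambda\in\Lambda}|a_\lambda|^2.
\end{equation}

\begin{theorem}[Ingham \cite{Ing}]\label{ting}
Let $\Lambda\subset\RR$ with $\gamma(\Lambda)\ge R>0$, and let $\Omega$ be a bounded interval. The upper bound in \eqref{riesz} holds, and so does the lower bound if $|\Omega|>2\pi/R$. The constants depend only on $R$ and $|\Omega|$.
\end{theorem}

\begin{theorem}[Kahane \cite{Kah}; see {\cite[Section 3]{CKP}}]\label{tkah}
If $\Lambda\subset\RR^d$ is sparse and $\gamma(\Lambda)>0$, then \eqref{riesz} holds on every nonempty bounded open set $\Omega$.
\end{theorem}

\begin{theorem}[{\cite[Proposition 5.1]{CKP}}]\label{tsparse}
The set $\{(m,n,\omega_{(m,n)}):(m,n)\in Z\}$ is sparse in $\RR^3$.
\end{theorem}

Now let $F$ be an integral quadratic form of signature $(2,1)$ on $\RR^3$, with bilinear form $\langle\cdot,\cdot\rangle$. Let $G\simeq\mathrm{PSL}_2(\RR)$ be the identity component of its orthogonal group, and put $\Gamma=G\cap\mathrm{SL}_3(\ZZ)$. The group $G$ acts transitively on the one-sheeted hyperboloid $H=\{F=1\}$ and on the circle $\mathcal C$ of isotropic lines.

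\begin{theorem}[Borel--Harish-Chandra \cite{BHC}, Moore \cite{Moo}]\label{terg}
The space $\Gamma\backslash G$ has finite invariant measure, and every closed noncompact subgroup of $G$ acts ergodically on it.
\end{theorem}

We need the following consequence. It is a version of Myrberg's theorem \cite{Myr} on dense geodesics, and we include the standard proof.

\begin{lemma}\label{lmyr}
There is a set $\mathcal C_0\subset\mathcal C$ of full measure with the following property: if $w\in H$ is orthogonal to a line of $\mathcal C_0$, then $\Gamma w$ is dense in $H$.
\end{lemma}

\begin{proof}
Choose a basis $e_+,e_0,e_-$, with $e_0\in H$ and with $e_\pm$ isotropic and orthogonal to $e_0$. The stabilizer of $\RR e_+$ in $G$ is $P=\{U_rA_t:r,t\in\RR\}$, where
\[
A_te_\pm=e^{\pm t}e_\pm,\quad A_te_0=e_0,\qquad U_re_+=e_+,\quad U_re_0=e_0+re_+.
\]
Call $g\in G$ \emph{good} if $\{\Gamma gA_t:t\ge T\}$ is dense in $\Gamma\backslash G$ for every $T$. Almost every $g$ is good, by Theorem \ref{terg} and Birkhoff's theorem. Since $U_rA_t=A_tU_{re^{-t}}$, the set of good elements is invariant under right multiplication by $P$. It is thus the preimage of a set $\mathcal C_0$ of full measure in $G/P=\mathcal C$.

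Let $w\in H$ be orthogonal to $ge_+$, with $g$ good. Then $g^{-1}w=\pm(e_0+re_+)$ for some $r$, so that $w=\pm g'e_0$ with $g'=gU_r$ good. The set $\{hg'A_t:h\in\Gamma,\ t\in\RR\}$ is dense in $G$. Applying it to $\pm e_0$ gives $\Gamma w$, which is therefore dense in $H$.
\end{proof}

\section{Observability on steep segments}\label{s4}
Restriction to the segment projects the three-dimensional spectrum to the plane. We show that in the steep case this projection is bi-Lipschitz on the spectrum as soon as it is one-to-one there.

\begin{proposition}\label{psteep}
Let $|\alpha|<\sqrt3$ and $V\in\RR$. If no pair satisfies $\alpha k-\ell=Q+Vk=0$, then $(D)$ and $(I_0)$ hold for all $I,J$, with constants independent of $(x_0,y_0)$.
\end{proposition}

\begin{proof}
For a pair put $d=|\alpha k-\ell|+|Q+Vk|$. If $\ell^2>3k^2$, then $|k|\le|\ell|$ and
\[
d\ge(1-|\alpha|/\sqrt3)\,|\ell|.
\]
If $\ell^2\le3k^2$, then $k\ne0$ and $2|\ell MN|\le|k|(3M^2+N^2)$. Hence \eqref{Q} gives
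\begin{equation}\label{ell}
4Q/k\ge k^2+\ell^2-4,
\end{equation}
and therefore $k^2+\ell^2\le4(d+|V|+1)$. As $|Q|\le d+|Vk|$, in both cases
\[
|k|+|\ell|+|Q|\le C(1+d).
\]
In particular, the pairs with $d\le1$ produce only finitely many integer triples $(k,\ell,Q)$. Each of them has $d>0$ by assumption. So $d$ is bounded below by a positive constant, and $|k|+|\ell|+|Q|\le C'd$ for all pairs.

Together with Theorem \ref{tsparse}, this shows that the points $(\alpha m+n,\ \omega_p+Vm)$, $p\in Z$, are distinct and form a sparse set with a positive gap. They are the frequencies in $(s,t)$ of the observed function, whose coefficients have moduli $|c_p|$. We conclude by Theorem \ref{tkah}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Suppose that a pair satisfies $\ell=\alpha k$ and $Q=0$. Then $0<\ell^2<3k^2$, and \eqref{ell} gives $k^2+\ell^2\le4$. Thus $|k|=|\ell|=1$, and \eqref{Q} becomes $2M^2+(M\pm N)^2=2$. Since $M$ has the parity of $k$, we get $|M|=1$. Then $4mm'=M^2-k^2=0$, which is impossible in $Z$. So Proposition \ref{psteep} applies.
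\end{proof}

\section{Lack of observability on critical and flat segments}\label{s5}
Given integers $b\ge1$, $k\ne0$, $\ell$ and $X$, consider the pair
\begin{equation}\label{family}
p=\bigl((b+1)k,\ b\ell+X\bigr),\qquad p'=\bigl(bk,\ (b+1)\ell+X\bigr).
\end{equation}
The letters $k,\ell$ keep their meaning, while $M=(2b+1)k$ and $N=(2b+1)\ell+2X$. By \eqref{Q}, this pair is resonant if and only if
\begin{equation}\label{key}
X^2+k^2-b(b+1)(\ell^2-3k^2)=1.
\end{equation}

\begin{proof}[Proof of Theorem \ref{t2} (i) and (ii)]
(i) Let $\alpha=\sqrt3$, and define integers $\xi,\eta$ by
\begin{equation}\label{pell}
\xi+\eta\sqrt3=(7+4\sqrt3)^j,\qquad j=1,2,\ldots
\end{equation}
Then $\xi$ is odd, $\eta$ is even and $\xi^2-3\eta^2=1$. Take
\[
k=4\xi\eta,\qquad \ell=2(\xi^2+3\eta^2),\qquad X=\xi^2-4\eta^2,\qquad 2b+1=\xi^2+4\eta^2.
\]
We have $\ell^2-3k^2=4$ and $X^2+k^2=(2b+1)^2$, so \eqref{key} holds. As $j\to\infty$, the numbers $b,\ell,X$ are $O(k)$. Hence
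\[
|p|=O(k^2),\qquad |\sqrt3\,k-\ell|=\frac4{\ell+\sqrt3\,k}=O(1/k).
\]
This contradicts \eqref{nec} if $\sigma<1/2$.

\medskip
(ii) Write $\alpha=r/q$ with integers $r,q$, so that $r^2-3q^2\ge1$. With $b=4q^2$, $k=qj$ and $\ell=rj$, equation \eqref{key} becomes
\[
X^2-q^2d\,j^2=1,\qquad d=4(b+1)(r^2-3q^2)-1.
\]
The positive integer $d$ is congruent to $3$ modulo $4$, so $q^2d$ is not a square. This Pell equation therefore has solutions with $j$ arbitrarily large. For each of them $Q=\alpha k-\ell=0$, and the solution of Lemma \ref{ltwo} vanishes on the whole line. These trigonometric polynomials have unbounded degrees, so their span has infinite dimension.
\end{proof}

The solutions of these Pell equations may be exponentially large, so rational approximation of $\alpha$ does not give (iii). Instead, we place a resonant pair on a quadric made of resonant pairs, and move it by the integral automorphisms of that quadric. Homogeneous dynamics has been applied to values of linear forms on quadrics in \cite{Sar,GGN}. Here the linear form runs along a prescribed curve, and Lemma \ref{lmyr} is suited to this.

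\begin{proposition}\label{pae}
Let $V\in\RR$. Assume that some pair $(a,n_0)$, $(b,n_0')$ with $a>b>0$ satisfies $Q+Vk=0$. Then for almost every $\alpha$ with
\begin{equation}\label{range}
\alpha^2>3+\frac{(a-b)^2}{ab},
\end{equation}
the infimum of $|\alpha k-\ell|$ over the pairs satisfying $Q+Vk=0$ is zero.
\end{proposition}

\begin{proof}
For $v=(j,n,n')\in\RR^3$ put
\[
F(v)=(a^3-b^3)j^2+an^2-bn'^2,\qquad L_\alpha(v)=\alpha(a-b)j+n-n'.
\]
The form $F$ is integral and has signature $(2,1)$. If $v\in\ZZ^3$ and $j\ne0$, then the pair $(aj,n)$, $(bj,n')$ satisfies
\begin{equation}\label{quadric}
Q+Vk=j\bigl(F(v)-(1-V)(a-b)\bigr),\qquad \alpha k-\ell=L_\alpha(v).
\end{equation}
By assumption, $v_0=(1,n_0,n_0')$ has $F(v_0)=(1-V)(a-b)$.

On the plane $\ker L_\alpha$ we eliminate $n'$ and find
\[
F(v)=(a-b)\Bigl((n-b\alpha j)^2-(ab\alpha^2-a^2-ab-b^2)j^2\Bigr).
\]
Condition \eqref{range} says that this binary form has signature $(1,1)$. Hence $L_\alpha=\kappa\langle\cdot,w\rangle$ for some $w\in H$ and $\kappa\ne0$. Moreover, $\ker L_\alpha$ contains an isotropic line spanned by a vector with $j\ne0$.

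This line determines $\alpha$ by the formula $\alpha=(n'-n)/((a-b)j)$. The formula defines a smooth function on an open subset of the circle $\mathcal C$, and such a function maps null sets to null sets. So for almost every $\alpha$ satisfying \eqref{range} the line belongs to $\mathcal C_0$. For these $\alpha$, the orbit $\Gamma w$ is dense in $H$ by Lemma \ref{lmyr}.

The hyperboloid $H$ contains an affine line in each isotropic direction, and these directions span $\RR^3$. Thus the nonzero linear form $\langle v_0,\cdot\rangle$ maps $H$ onto $\RR$. It follows that the numbers
\[
L_\alpha(g^{-1}v_0)=\kappa\langle v_0,gw\rangle,\qquad g\in\Gamma,
\]
are dense in $\RR$. Given $0<\eps<1$, we obtain $v\in\ZZ^3$ with $F(v)=F(v_0)$ and $0<L_\alpha(v)<\eps$. Its first coordinate is not zero, because $L_\alpha(v)$ is not an integer. Now \eqref{quadric} gives the required pair.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2} (iii)]
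The resonant pairs in the proof of (i) have $m>m'>0$ and $m/m'\to1$. Applying Proposition \ref{pae} to each of them, we get $\Delta(\alpha)=0$ for almost every $\alpha$ with $|\alpha|>\sqrt3$. So $E$ is a null set. It contains no rational number, by the proof of (ii).

Since $\Delta$ is an infimum of continuous functions, the sets $\{|\alpha|\ge\sqrt3:\Delta(\alpha)\ge1/j\}$ are closed. Being null, they are nowhere dense, so $E$ is meagre. Finally, $\Delta(\alpha)=0$ contradicts \eqref{nec} with $\sigma=0$.
\end{proof}

\begin{remark}\label{rbaire}
For $j\ge1$, consider the set of those $\alpha$ for which some resonant pair with $|p|\ge2$ satisfies $|\alpha k-\ell|<|p|^{-j}$. It is open, and it contains all rationals with $|\alpha|>\sqrt3$. Intersecting over $j$ and using \eqref{nec}, we see that on a dense $G_\delta$ subset of $\{|\alpha|>\sqrt3\}$ the inequality $(I_\sigma)$ fails for \emph{every} $\sigma$.
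\end{remark}

\begin{remark}
The pairs of (i) also measure how Theorem \ref{t1} degenerates. Their values of $k$ grow geometrically. So for small $\eps=\sqrt3-\alpha>0$ one of them has $k$ of order $\eps^{-1/2}$, and then $|\alpha k-\ell|=O(\sqrt\eps)$. By Lemma \ref{ltwo}, for fixed $I$ and $J$ the best constant in $(I_0)$ satisfies $C_1=O(\theta-\pi/6)$.
\end{remark}

\section{Weak observability on flat segments}\label{s6}
For $\tau\in\ZZ$ let $Z_\tau=\{p\in Z:\omega_p=\tau\}$ and $\rho=|\tau|^{1/3}$. We have $Z_0=\{(\pm1,0)\}$. If $\tau\ne0$ and $p=(m,n)\in Z_\tau$, then $|m|(m^2-1)\le|\tau|\le|p|^3$, and $m$ determines $|n|$. Hence
\begin{equation}\label{size}
|m|\le2\rho,\qquad |p|\ge\rho,\qquad \#Z_\tau\le8\rho.
\end{equation}

The proof of Theorem \ref{t3} needs two lemmas. The first one uses the determinant method of Bombieri and Pila \cite{BP}. A strip of bounded width meets the level curve in arcs of length $O(\sqrt\rho)$. This length is borderline for the method on a circle, but not on a cubic.

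\begin{lemma}\label{lcluster}
Let $|\alpha|>\sqrt3$ and $R\ge1$. There exists $\tau_0$ such that, for all $|\tau|\ge\tau_0$ and all $\lambda\in\RR$, the set
\[
W=\{(m,n)\in Z_\tau:\ |\alpha m+n-\lambda|\le R\}
\]
has at most $27$ elements.
\end{lemma}

\begin{proof}
Implied constants depend only on $\alpha$ and $R$. We may assume that $\#W\ge2$ and, since $\omega_{-p}=-\omega_p$, that $\tau>0$.

\smallskip
\emph{Step 1: localization.} For a pair in $W$ we have $|k|,|M|\le4\rho$ and $|\ell|\le|\alpha k|+2R$. If $k=0$, then $N=0$. Otherwise $\ell/k=O(1)$, and \eqref{Q} with $Q=0$ gives $N^2\le4+O(\rho|N|)$. In both cases $\ell$ and $N$ are $O(\rho)$. Therefore $\beta=\lambda/\rho$ is bounded, and so are the rescaled points $(X,Y)=p/\rho$, $p\in W$. They satisfy
\begin{equation}\label{scaled}
X(X^2+Y^2-\rho^{-2})=1,\qquad Y=\beta-\alpha X+O(1/\rho).
\end{equation}

\emph{Step 2: three short arcs.} It follows from \eqref{scaled} that
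\[
P_\beta(X):=(1+\alpha^2)X^3-2\alpha\beta X^2+\beta^2X-1=O(1/\rho).
\]
The polynomial $P_\beta$ never has a triple root. Indeed, the discriminant $4\beta^2(\alpha^2-3)$ of $P_\beta'$ vanishes only for $\beta=0$, and $P_0$ has simple roots. By compactness, the distance from $X$ to the farthest complex root of $P_\beta$ is bounded below. The distance to the nearest root is then $O(\rho^{-1/2})$. Using \eqref{scaled} again, we split $W$ into at most three groups, in each of which the values of $Y$ differ by $O(\rho^{-1/2})$.

\smallskip
\emph{Step 3: at most nine points in a group.} For $\rho\ge2$ the first equation in \eqref{scaled}, as a cubic in $X$, has negative discriminant. Its unique real root $X=\phi_\rho(Y)$ depends smoothly on $(Y,\rho^{-2})\in\RR\times[0,1/4]$. So the derivatives of $\phi_\rho$ are bounded on bounded intervals, uniformly in $\rho$.

Consider the nine monomials $m^in^j$ with $i+j\le3$, other than $m^3$. Their degrees add up to $17$. Evaluating them at nine points of a group gives an integer determinant, equal to
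\[
\rho^{17}\det\bigl(f_a(Y_b)\bigr)_{1\le a,b\le9},
\]
where the $f_a$ are the functions $\phi_\rho(Y)^iY^j$. Taking divided differences, we bound it by
\[
O\Bigl(\rho^{17}\prod_{b<b'}|Y_b-Y_{b'}|\Bigr)=O(\rho^{17-36/2})=O(1/\rho).
\]
For large $\rho$ all these determinants vanish. Hence some nonzero linear combination $T(m,n)$ of the nine monomials vanishes on the whole group.

The cubic $mn^2+(m^3-m-\tau)$ is irreducible over $\CC$: its two coefficients as a polynomial in $n$ are coprime, and their quotient has a simple pole at $m=0$, so it is not a square in $\CC(m)$. This cubic does not divide $T$, which has no term in $m^3$. By B\'ezout's theorem the group has at most nine points.
\end{proof}

The second lemma is a quantitative form of the convolution arguments of Kahane \cite{Kah} and Haraux \cite{Har}.

\begin{lemma}\label{lcoef}
Let $q\ge1$ be an integer, $R\ge1$, $0<\eps\le1$ and $|J|>4\pi q/R$. Let $\Sigma\subset\RR$ be a finite set with $\gamma(\Sigma)\ge\eps$, having at most $q$ points in each closed interval of length $2R$. Then every sum $f(s)=\sum_{\lambda\in\Sigma}a_\lambda e^{i\lambda s}$ satisfies
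\[
\max_\lambda|a_\lambda|\le C(q,R)\,\eps^{1-q}\norm f_{L^2(J)}.
\]
\end{lemma}

\begin{proof}
After translating $\Sigma$ and $J$, it suffices to bound $a_0$ when $0\in\Sigma$ and $J$ has left endpoint $0$. By the transform of a measure $\nu$ we mean $\lambda\mapsto\int e^{i\lambda s}d\nu(s)$.

There are at most $q-1$ points $\lambda\in\Sigma$ with $0<|\lambda|\le R$. For each of them the measure
\[
\frac{\delta_{\pi/R}-e^{i\pi\lambda/R}\delta_0}{1-e^{i\pi\lambda/R}}
\]
has total variation at most $R/\eps$. Its transform is $1$ at $0$ and vanishes at $\lambda$.

List the points with $|\lambda|>R$ in increasing order and distribute them cyclically into $q$ classes. Each class, with $0$ adjoined, has gap at least $R$. By Theorem \ref{ting} and duality, there is a function in $L^2(0,3\pi/R)$, of norm at most $C(R)$, whose transform is $1$ at $0$ and vanishes on the class.

The convolution $\psi$ of all these measures and functions is supported in $[0,4\pi q/R]$, and $\norm\psi_{L^2}\le C(q,R)\eps^{1-q}$. Since $a_0=\int_Jf\psi$, the lemma follows.
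\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
The solutions are $2\pi$-periodic in time, so in all three parts we may assume that $|I|=2\pi$. Parseval's formula gives
\[
\OO(u_0)=2\pi\sum_{\tau\in\ZZ}\norm{f_\tau}_{L^2(J)}^2,\qquad
f_\tau(s)=\sum_{p\in Z_\tau}c_pe^{i(mx_0+ny_0)}e^{i(\alpha m+n)s}.
\]
We have to estimate $f_\tau$ uniformly in $\tau$.

\medskip
(i) Apply Lemma \ref{lcluster} with $R=1$, and recall that every $Z_\tau$ is finite. Each $Z_\tau$ splits into a bounded number of classes, in each of which the exponents $\alpha m+n$ are at least $1$ apart. The upper bound of Theorem \ref{ting} gives $\norm{f_\tau}_{L^2(J)}^2\le C\sum_{p\in Z_\tau}|c_p|^2$.

\medskip
(ii) The condition is necessary by \eqref{nec}. Conversely, let $\Delta(\alpha)>0$. The exponents of $f_\tau$ are then distinct, and they form a finite set $\Sigma_\tau$ with gap at least $\Delta(\alpha)$. Choose successively translates of the sets $\Sigma_\tau$, in such a way that the translates of $\Sigma_\tau$ and $\Sigma_{\tau'}$ are at distance at least $|\tau|+|\tau'|$ whenever $\tau\ne\tau'$. Their union $\Sigma$ has a positive gap.

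Given $R\ge1$, remove from $\Sigma$ the finitely many points with $|\tau|\le\max\{\tau_0,R\}$. By Lemma \ref{lcluster}, the rest is a union of $27$ sets with gaps at least $2R$. So $\Sigma$ is sparse, and Theorem \ref{tkah} applies to it on $J$. A translation of $\Sigma_\tau$ does not change $|f_\tau|$. Hence $\sum_{p\in Z_\tau}|c_p|^2\le C\norm{f_\tau}_{L^2(J)}^2$ with $C$ independent of $\tau$.

\medskip
(iii) Fix $R\ge1$ with $|J|>108\pi/R$. Since $\alpha$ is irrational, the exponents of $f_\tau$ are distinct. For $\tau\ne0$, a pair in $Z_\tau$ has $|k|\le4\rho$, so that $|\alpha k-\ell|\ge\kappa\rho^{-\mu}$ with a constant $\kappa\in(0,1]$. For large $|\tau|$, Lemmas \ref{lcluster} and \ref{lcoef} give $|c_p|\le C\rho^{26\mu}\norm{f_\tau}_{L^2(J)}$ on $Z_\tau$. By \eqref{size},
\[
\sum_{p\in Z_\tau}|p|^{-54\mu}|c_p|^2\le C\rho^{1-2\mu}\norm{f_\tau}_{L^2(J)}^2\le C\norm{f_\tau}_{L^2(J)}^2.
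\]
For the finitely many other values of $\tau$, the same final bound follows from the linear independence of the exponentials.
\end{proof}

\section{Moving segments and controllability results}\label{s7}
\begin{proof}[Proof of Theorem \ref{t4}]
(i) A pair with $\alpha k-\ell=Q+Vk=0$ has $k\ne0$, so that $\alpha$ and $V$ are both rational. Hence Proposition \ref{psteep} applies.

\medskip
(ii) Let $q$ be the denominator of $V$. The unit $7+4\sqrt3$ has finite order modulo $q$, so $q$ divides $\eta$ for infinitely many $j$ in \eqref{pell}. For these $j$ define the integers
\begin{gather*}
k=2\xi\eta,\qquad \ell=\xi^2+3\eta^2,\qquad K=Vk+\tfrac14k(k^2+\ell^2-4),\\
M=2K\xi+\eta,\qquad N=6K\eta+\xi.
\end{gather*}
Here $k,M$ are even, $\ell,N$ are odd, and $M/k\to+\infty$. So for large $j$ these numbers are attached to a pair with $m>m'>0$, and $m/m'\to1$. Using $\xi^2-3\eta^2=1$ we compute
\[
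k(3M^2+N^2)-2\ell MN=2(\xi M-\eta N)(3\eta M-\xi N)=2\cdot2K\cdot(-1).
\]
By \eqref{Q}, this means that $Q+Vk=0$.

Since $\ell-\sqrt3\,k=(\xi-\eta\sqrt3)^2\to0$, condition \eqref{nec} fails for $\alpha=\sqrt3$ and $\sigma=0$. Proposition \ref{pae}, applied to the same pairs, shows that it also fails for almost every $\alpha$ with $|\alpha|>\sqrt3$.
\end{proof}

We return to $V=0$, and take $I=(0,T)$ and $|\alpha|\notin\{0,\sqrt3\}$. By $(D)$, the observation is a bounded operator $\Psi:L^2_x\to L^2(J\times I)$. Consider the control system
\begin{equation}\label{control}
z_t+z_x+z_{xxx}+z_{xyy}=\Pi(h\,\delta_{S_\alpha}),\qquad z(0)=z_0\in L^2_x.
\end{equation}
Here $h\in L^2(J\times I)$, the measure $h\,\delta_{S_\alpha}$ is the image of $h(s,t)\,ds$ on the segment, and $\Pi$ removes the modes with $m=0$.

\begin{corollary}
If $0<|\alpha|<\sqrt3$, then \eqref{control} is exactly controllable in $L^2_x$ in every time $T>0$. If $|\alpha|>\sqrt3$ and $\alpha\notin E$, it is not exactly controllable in any time. If $|\alpha|>\sqrt3$ and $\alpha$ is rational, it is not even approximately controllable.
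\end{corollary}

\begin{proof}
This is the duality of Dolecki and Russell \cite{DR}. Let $\mathcal U(t)$ be the unitary group of \eqref{zk}. The solution of \eqref{control}, defined by transposition, satisfies $z(T)=\mathcal U(T)(z_0+\Psi^*h)$. The operator $\Psi^*$ is onto if and only if $(I_0)$ holds, and it has dense range if and only if $\Psi$ is one-to-one. We conclude by Theorems \ref{t1} and \ref{t2}.
\end{proof}

\section{Further comments}\label{s8}
Whatever $I$ and $J$ are, the set of $\alpha$ for which $(I_0)$ holds has interior $\{0<|\alpha|<\sqrt3\}$, and it exceeds its interior by a subset of $E$ at most. We expect that $E$ is empty. By Theorem \ref{t3} (ii), this is purely a question about the integer solutions of
\[
m(m^2+n^2-1)=m'(m'^2+n'^2-1).
\]
Our argument does not settle it, because geodesic flows have non-dense orbits.

At the critical angle we do not know whether $(I_{1/2})$ holds, nor whether $(D)$ does. The polynomial $P_\beta$ can then have a triple root, and the arcs in Lemma \ref{lcluster} have length $\rho^{2/3}$ instead of $\rho^{1/2}$.

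Three other questions remain open: the optimal loss in Theorem \ref{t3} (iii), the validity of Theorem \ref{t3} (ii) and (iii) for $|I|<2\pi$, and the behavior of flat segments moving at irrational speed.

\end{document}
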